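# A Contraction Approach to Equilibrium Pricing in the SREC Mean-Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Solar Renewable Energy Certificate (SREC) market, regulated firms meet a quota by generating or trading certificates. Shrivats, Firoozi and Jaimungal model one compliance period as a mean-field game (MFG) with finitely many sub-populations, quadratic running costs, a smoothed convex penalty and no common noise. Their main theorems state that the MFG has a unique market-clearing equilibrium, and that its strategies are $\epsilon$-Nash in the $N$-player game. We give short, self-contained proofs of both. Market clearing makes the drift a symmetric positive operator of the adjoint process. In the norm defined by this operator, a damped Picard iteration is a contraction on any horizon, which gives existence and uniqueness together. One stability estimate for the clearing price then gives the $\epsilon$-Nash property, with the improved rate $\epsilon=O(N^{-1}+d_N^2)$, where $d_N$ is the error in the sub-population proportions.

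## 1. Introduction

Many governments support solar power through tradable certificates. A producer earns one SREC per MWh, and a regulated firm that ends the compliance period below its quota is fined for the shortfall. Each firm must weigh generating against buying, and these decisions together set the certificate price.

Shrivats, Firoozi and Jaimungal [12] study this market as an MFG and state two theorems. Their *Nash Equilibrium* theorem (Section 4 there) says that a McKean–Vlasov forward-backward SDE (MV-FBSDE) has a unique solution, which gives the unique equilibrium. Their *$\epsilon$-Nash Property* theorem (Section 5) transfers this equilibrium to the finite market. They obtain existence by passing to an auxiliary game and invoking the theorem of Carmona and Delarue [1], which rests on Schauder's theorem for flows of measures. They take the feedback form of the controls from Delarue [3], and give a separate argument for uniqueness.

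Other methods are available for related models. Fujii and Takahashi [5] solve a market-clearing MV-FBSDE by the continuation method of Peng and Wu [11]. Their Theorem 4.2 assumes strong convexity in the state, which the SREC penalty lacks. In emissions markets, Carmona, Fehr and Hinz [2] identify equilibria with the optima of a central planner. Closest to our method is Meynard [10], who characterizes solutions of monotone mean-field FBSDEs as zeros of monotone operators on a Hilbert space of processes and computes them by extragradient iterations. Well-posedness is derived there by extending a short-time solution.

In this work, we prove both theorems of [12] from textbook facts: Banach's fixed point theorem, Gronwall's lemma, the solvability of Lipschitz SDEs and basic properties of Brownian filtrations. We use no existence theorem for FBSDEs, MFGs or control problems, and no compactness, continuation or Gâteaux calculus. Two observations make this possible.

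1. The aggregate running cost of the market defines an inner product in which the Picard map of the MV-FBSDE is dissipative. The same holds for a single firm, so one contraction yields existence, uniqueness and the feedback function.
2. The mean-field price is itself a clearing price of the finite market, namely the one that results when one firm absorbs the imbalance of all the others. A single Lipschitz estimate therefore controls both price impact and convergence to the limit.

Several ingredients are classical. The damping argument is due to Zarantonello [13]. Exploiting a positive symmetric linear part goes back to work on Hammerstein equations [4, 6, 7]. Our feedback construction combines the monotonicity computation of [11] with the usual passage from a stability estimate to a Lipschitz feedback [1, 3]. Comparing the finite system with independent copies is standard since [8]. Huang and Yang [9] obtained $O(1/N)$-Nash equilibria for linear-quadratic MFGs.

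Sections 2 and 3 recall the model and the firms' problem. Section 4 proves existence and uniqueness, and Section 5 proves the $\epsilon$-Nash property. Two supporting proofs are in Appendix A.

## 2. The Model

The compliance period is $\mathfrak T=[0,T]$. We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and take martingales to be right-continuous. Let $\mathbb H$ be the Hilbert space of real, progressively measurable, square-integrable processes, with inner product $\langle u,v\rangle=\mathbb E\int_0^Tu_tv_t\,dt$ and norm $\|\cdot\|$.

Each firm $i\in\mathbb N$ belongs to a fixed class $k\in\mathcal K=\{1,\dots,K\}$, and $N_k$ of the first $N$ firms are in class $k$. Class $k$ has cost parameters $\zeta^k,\gamma^k>0$, a quota $R^k$, a baseline generation rate $h^k\ge0$ and a volatility $\sigma^k$. The last two are deterministic and lie in $L^2(\mathfrak T)$. A firm index on a class quantity, as in $\gamma^i$, refers to that firm's class.

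**Assumption 1.** $N_k/N\to\pi_k>0$ for every $k\in\mathcal K$.

**Assumption 2.** Firm $i$ has an $(\mathcal F_t)$-Brownian motion $W^i$ and an initial inventory $\xi^i\in L^2(\mathcal F_0)$ whose law depends only on its class. The pairs $(\xi^i,W^i)$ are independent.

A firm chooses a generation rate $g$ and a trading rate $\Gamma$ from $\mathcal A=\{(g,\Gamma)\in\mathbb H\times\mathbb H: g\ge0\}$. Its inventory is

$$dX^i_t=(g_t+\Gamma_t)\,dt+\sigma^i_t\,dW^i_t,\qquad X^i_0=\xi^i. \tag{2.1}$$

In [12], controls are restricted to the subset $\mathcal A^i\subset\mathcal A$ adapted to the firm's own inventory and the price. Our strategies lie in $\mathcal A^i$, and we compare them with all of $\mathcal A$. Both theorems therefore hold with either set of admissible controls.

## 3. The Firms' Optimization Problem

At a price $S\in\mathbb H$, firm $i$ incurs the cost

$$J^i(g,\Gamma;S)=\tfrac{\zeta^i}2\|g-h^i\|^2+\tfrac{\gamma^i}2\|\Gamma\|^2+\langle S,\Gamma\rangle+P\,\mathbb E\big[F(R^i-X^i_T)\big], \tag{3.1}$$

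where $P>0$ is the fine per missing certificate.

**Assumption 3.** $F$ is convex and differentiable, and $F'$ is Lipschitz with values in $[0,1]$.

This covers the penalty $F_\delta$ of [12], which equals $(x+\delta)^2/(4\delta)$ for $|x|\le\delta$ and $x_+$ otherwise. Assumptions 1–3 are in force throughout. Set

$$\phi^k(x)=PF(R^k-x),\qquad f^k=-(\phi^k)',\qquad \upsilon^k=\frac1{\zeta^k}+\frac1{\gamma^k},\qquad \eta_k=\frac{\pi_k/\gamma^k}{\sum_{l}\pi_l/\gamma^l}.$$

Each $f^k$ is non-increasing, takes values in $[0,P]$ and is $L$-Lipschitz for some $L>0$. For $F_\delta$ one may take $L=P/(2\delta)$.

## 4. The Mean-Field Game Limit

### 4.1. Formulation and a fixed point principle

Choose one representative firm from each class and mark it by the superscript $(k)$. In [12], the deterministic flow of inventory laws $\boldsymbol\mu$ affects a firm only through the deterministic price it induces. We may therefore take the price as the unknown.

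**Definition 4.1 (Equilibrium).** An equilibrium of the MFG consists of a deterministic price $S\in L^2(\mathfrak T)$ and admissible controls $(g^{(k)},\Gamma^{(k)})$ that minimize $J^{(k)}(\cdot\,;S)$ for each $k$ and clear the market:

$$\sum_k\pi_k\,\mathbb E\big[\Gamma^{(k)}_t\big]=0\quad\text{for a.e. }t. \tag{4.1}$$

Its mean-field distribution is $\mu^{(k)}_t=\mathcal L(X^{(k)}_t)$.

Give $\mathbb H^K$ the inner product $\langle U,V\rangle_\pi=\sum_k\pi_k\langle U^k,V^k\rangle$. Every forward-backward system below is solved by the next proposition.

**Proposition 4.2 (Fixed Point).** *Let $A$ be a bounded symmetric linear operator on $\mathbb H^K$ with $\langle Y,AY\rangle_\pi\ge c\langle Y,Y\rangle_\pi$ for some $c>0$. Let $\chi^k\in L^2(\mathcal F_T)$. Then exactly one $Y\in\mathbb H^K$ satisfies*

$$Y^k_t=\mathbb E_t\Big[f^k\Big(\chi^k+\int_0^T(AY)^k_u\,du\Big)\Big],\qquad k\in\mathcal K. \tag{4.2}$$

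*Proof.* Denote the right-hand side by $\Psi(Y)^k_t$ and the argument of $f^k$ by $X^k_T$. The inner product $\langle U,AV\rangle_\pi$ defines an equivalent norm $|\cdot|_A$. By Jensen's inequality and the Lipschitz property of $f^k$, the map $\Psi$ is Lipschitz in this norm, say with constant $M>0$.

Let $\Delta$ denote the difference between the quantities belonging to two inputs. By the tower property, and because $f^k$ is non-increasing,

$$\langle\Delta\Psi,A\Delta Y\rangle_\pi=\sum_k\pi_k\,\mathbb E\Big[\Delta f^k(X^k_T)\int_0^T(A\Delta Y)^k_t\,dt\Big]=\sum_k\pi_k\,\mathbb E\big[\Delta f^k(X^k_T)\,\Delta X^k_T\big]\le0 .$$

With $\rho=1/(1+M^2)$, it follows that

$$|(1-\rho)\Delta Y+\rho\,\Delta\Psi|_A^2\le\big((1-\rho)^2+\rho^2M^2\big)|\Delta Y|_A^2=(1-\rho)|\Delta Y|_A^2 .$$

So $(1-\rho)I+\rho\Psi$ is a contraction, and it has the same fixed points as $\Psi$. ∎

The proof applies to any number of components, any bounded time interval and any filtration satisfying the usual conditions.

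### 4.2. The optimal controls

Fix a deterministic price $S\in L^2(\mathfrak T)$ and one firm, and drop the superscripts. Consider the system

$$dX_t=\big(h_t+\upsilon Y_t-S_t/\gamma\big)dt+\sigma_t\,dW_t,\qquad Y_t=\mathbb E_t[f(X_T)]. \tag{4.3}$$

Our $Y$ is $P$ times the adjoint process of [12]. It is the marginal value of a certificate to the firm.

**Proposition 4.3 (Feedback Form).** *System (4.3) with $X_0=\xi$ has a unique solution, and $Y_t=y(t,X_t)$. The function $y:\mathfrak T\times\mathbb R\to[0,P]$ is continuous, is $L$-Lipschitz in $x$, and depends only on $S$ and the firm's class.*

*Proof.* See Appendix A.1. ∎

Thus $X$ solves a Lipschitz SDE. In particular, $(X,Y)$ is adapted to the augmented filtration of $(\xi,W)$, and its law is the same for all firms of the class. Martingale representation in that filtration gives $dY_t=Z_t\,dW_t$ for a unique $Z\in\mathbb H$.

**Proposition 4.4 (Optimal Controls).** *Let $(X,Y)$ be this solution, and set*

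$$\bar g=h+Y/\zeta,\qquad\bar\Gamma=(Y-S)/\gamma. \tag{4.4}$$

*For all $a,b\in\mathbb H$,*

$$0\le J(\bar g+a,\bar\Gamma+b;S)-J(\bar g,\bar\Gamma;S)-\tfrac\zeta2\|a\|^2-\tfrac\gamma2\|b\|^2\le\tfrac{LT}2\|a+b\|^2. \tag{4.5}$$

*Hence $(\bar g,\bar\Gamma)$ is the unique minimizer of $J(\cdot\,;S)$, both over $\mathcal A$ and over $\mathcal A^i$.*

*Proof.* The inventory under (4.4) is $X$. Put $z=\int_0^T(a_t+b_t)\,dt$. On expanding the running costs, the terms linear in $(a,b)$ sum to

$$\langle Y,a+b\rangle=\mathbb E[f(X_T)z]=-\mathbb E[\phi'(X_T)z].$$

The middle expression in (4.5) is therefore $\mathbb E[\phi(X_T+z)-\phi(X_T)-\phi'(X_T)z]$. Since $\phi$ is convex and $\phi'$ is $L$-Lipschitz, this lies between $0$ and $\frac L2\mathbb E[z^2]\le\frac{LT}2\|a+b\|^2$. Finally, $Y_t=y(t,X_t)\ge0$, so $(\bar g,\bar\Gamma)\in\mathcal A^i$. ∎

### 4.3. The equilibrium price and the MV-FBSDE

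For $Y\in\mathbb H^K$, put $\mathcal S(Y)_t=\sum_k\eta_k\mathbb E[Y^k_t]$. This is the only deterministic price for which

$$\sum_k\frac{\pi_k}{\gamma^k}\,\mathbb E\big[Y^k_t-\mathcal S(Y)_t\big]=0\quad\text{for a.e. }t. \tag{4.6}$$

By Proposition 4.4, the controls in any equilibrium have the form (4.4). Such controls satisfy (4.1) exactly when $S=\mathcal S(Y)$, where $Y=(Y^{(k)})_k$. Equilibria therefore correspond one-to-one to the square-integrable solutions of the MV-FBSDE of [12]:

$$\begin{aligned}dX^{(k)}_t&=\big(h^k_t+\upsilon^kY^{(k)}_t-\mathcal S(Y)_t/\gamma^k\big)dt+\sigma^k_t\,dW^{(k)}_t,&X^{(k)}_0&=\xi^{(k)},\\ dY^{(k)}_t&=Z^{(k)}_t\,dW^{(k)}_t,&Y^{(k)}_T&=f^k(X^{(k)}_T).\end{aligned} \tag{4.7}$$

### 4.4. Existence and uniqueness

**Theorem 4.5 (Nash Equilibrium).** *Under Assumptions 1–3, and for every $T>0$, the MV-FBSDE (4.7) has a unique square-integrable solution and the MFG has a unique equilibrium. The equilibrium price is a constant $s=\mathcal S(Y)\in[0,P]$, and the controls are given by (4.4).*

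*Proof.* Define

$$(AY)^k=\frac{Y^k}{\zeta^k}+\frac{Y^k-\mathcal S(Y)}{\gamma^k},\qquad\chi^k=\xi^{(k)}+\int_0^Th^k_t\,dt+\int_0^T\sigma^k_t\,dW^{(k)}_t .$$

Every solution of (4.7) satisfies (4.2). Conversely, a solution of (4.2) solves (4.3) in each class at the price $\mathcal S(Y)$, and so determines $X$ and $Z$ as in Section 4.2.

The operator $A$ is linear and bounded. Since $\mathcal S(U)$ is deterministic, (4.6) gives

$$\langle U,AY\rangle_\pi=\sum_k\pi_k\Big(\frac{\langle U^k,Y^k\rangle}{\zeta^k}+\frac{\langle U^k-\mathcal S(U),\,Y^k-\mathcal S(Y)\rangle}{\gamma^k}\Big). \tag{4.8}$$

So $A$ is symmetric, and Proposition 4.2 applies with $c=\min_k1/\zeta^k$. Each $Y^{(k)}$ is a martingale with values in $[0,P]$, so $\mathcal S(Y)$ is a constant in $[0,P]$. ∎

*Remark 4.6.* By (4.8), $\frac12|Y|_A^2$ is the aggregate running cost of the controls (4.4) at the price $\mathcal S(Y)$. This explains the choice of norm, and links it to the planner's viewpoint of [2].

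*Remark 4.7.* Suppose every firm uses (4.4) at the price $s$. Then each firm of class $k$ has inventory law $\mu^{(k)}_t$, and the trading rates $\bar\Gamma^j_t$ are bounded, independent and identically distributed within classes. By the strong law of large numbers, $N^{-1}\sum_{j\le N}\bar\Gamma^j_t\to0$ a.s. for each $t$. This is the asymptotic form of market clearing used in [12].

## 5. The $\epsilon$-Nash Property

We now return to a market of $N\ge2$ firms, with the strategies and prices of [12, Section 5]. Let $y^k$ be the feedback functions of Proposition 4.3 at the equilibrium price $s$. Facing a price $S\in\mathbb H$, firm $j$ follows the *mean-field rule* if

$$g^j_t=h^j_t+\frac{y^j(t,X^j_t)}{\zeta^j},\qquad\Gamma^j_t=\frac{y^j(t,X^j_t)-S_t}{\gamma^j}. \tag{5.1}$$

Then (2.1) is a Lipschitz SDE, and we write $X^j[S]$, $g^j[S]$, $\Gamma^j[S]$ for the resulting processes. At $S=s$, the controls are the mean-field optimal controls $(\bar g^j,\bar\Gamma^j)$.

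If all firms follow the rule, the market clears at

$$S^\star_t=\frac{\sum_{j\le N}y^j(t,X^j_t[S^\star])/\gamma^j}{\sum_{j\le N}1/\gamma^j}\in[0,P]. \tag{5.2}$$

Fix a firm $i\le N$. If it trades at an arbitrary rate $\Gamma\in\mathbb H$ while the others follow the rule, the market clears at

$$S^\Gamma_t=\frac1\Lambda\Big(\Gamma_t+\sum_{j\ne i}\frac{y^j(t,X^j_t[S^\Gamma])}{\gamma^j}\Big),\qquad\Lambda=\sum_{j\ne i}\frac1{\gamma^j}. \tag{5.3}$$

Substituting either formula into the dynamics gives a Lipschitz system of SDEs, so both prices exist and are unique. In particular, with $(g^\star,\Gamma^\star)=(g^i[S^\star],\Gamma^i[S^\star])$, we have $S^\star=S^{\Gamma^\star}$.

Put $d_N=\sum_k|N_k/N-\pi_k|$. Below, $C$ denotes a constant that may change from line to line and depends only on $T$, $P$, $L$ and $(\zeta^k,\gamma^k)_{k\in\mathcal K}$.

**Proposition 5.1 (Stability of the Clearing Price).** *For all $S,S',\Gamma,\Gamma'\in\mathbb H$,*

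$$\|g^i[S]-g^i[S']\|+\|\Gamma^i[S]-\Gamma^i[S']\|\le C\|S-S'\|, \tag{5.4}$$

$$\|S^\Gamma-S^{\Gamma'}\|\le\frac CN\|\Gamma-\Gamma'\|. \tag{5.5}$$

*Moreover,*

$$\|S^\star-s\|^2\le C\big(N^{-1}+d_N^2\big). \tag{5.6}$$

*Proof.* See Appendix A.2. ∎

**Theorem 5.2 ($\epsilon$-Nash Property).** *Under Assumptions 1–3, for every $N\ge2$ and $i\le N$,*

$$J^i(g^\star,\Gamma^\star;S^\star)\ \ge\ \inf_{(g,\Gamma)}J^i(g,\Gamma;S^\Gamma)\ \ge\ J^i(g^\star,\Gamma^\star;S^\star)-\epsilon,\qquad\epsilon=C\big(N^{-1}+d_N^2\big).$$

*The infimum may be taken over $\mathcal A^i$ or over $\mathcal A$. In particular, if $\delta_N\to0$ and $|N_k/N-\pi_k|=o(\delta_N)$ for all $k$, then $\epsilon=o(N^{-1/2})+o(\delta_N)$, which is the rate stated in [12].*

*Proof.* The first inequality holds because $(g^\star,\Gamma^\star)$ is admissible and $S^\star=S^{\Gamma^\star}$.

For the second, take $(g,\Gamma)\in\mathcal A$ and let $D=J^i(g,\Gamma;S^\Gamma)-J^i(g^\star,\Gamma^\star;S^\star)$. We may assume $D\le0$. Put $e=S^\star-s$ and $b=\Gamma-\bar\Gamma^i$. The cost is affine in the price, so

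$$D=\big[J^i(g,\Gamma;s)-J^i(g^\star,\Gamma^\star;s)\big]+\langle e,\Gamma-\Gamma^\star\rangle+\langle S^\Gamma-S^\star,\Gamma\rangle .$$

By (5.4), $(g^\star,\Gamma^\star)$ is within $C\|e\|$ of $(\bar g^i,\bar\Gamma^i)$. Apply the lower bound in (4.5) to $(g,\Gamma)$ and the upper bound to $(g^\star,\Gamma^\star)$. This shows that the bracket is at least $\frac{\gamma^i}2\|b\|^2-C\|e\|^2$. The second term is at least $-\|e\|\|b\|-C\|e\|^2$. By Young's inequality,

$$0\ge D\ge\tfrac{\gamma^i}4\|b\|^2-C\|e\|^2+\langle S^\Gamma-S^\star,\Gamma\rangle. \tag{5.7}$$

We first use (5.7) to bound $\Gamma$. Both $S^\Gamma-\Gamma/\Lambda$ and $S^\star$ take values in $[0,P]$, so the last term is at least $-P\sqrt T\|\Gamma\|$. Since $|e|\le P$ and $|\bar\Gamma^i|\le P/\gamma^i$, we obtain $\|b\|^2\le C(1+\|b\|)$. Hence $\|\Gamma\|\le C$.

Since also $|\Gamma^\star|\le P/\gamma^i$, (5.5) now shows that the last term in (5.7) is at least $-C/N$. Together with (5.6), this gives $D\ge-C(N^{-1}+d_N^2)$. ∎

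*Remark 5.3.* In [12], each finite-player cost is compared separately with its mean-field counterpart through the product $\|\Gamma\|\,\|S^\Gamma-s\|$. A variance bound on the price then contributes $O(N^{-1/2})$, with a constant that depends on $\Gamma$. In $D$, the first-order term $\langle e,\bar\Gamma^i\rangle$ is common to both costs and cancels. This cancellation and the bound on profitable deviations give the little-$o$ rate uniformly over all deviations.

## 6. Conclusion

Both theorems of [12] follow from one contraction, one expansion of the cost and one stability estimate for the price. The argument allows degenerate volatility and deviations that use full information, and it improves the $\epsilon$-Nash error to $O(N^{-1}+d_N^2)$. It relies on quadratic running costs and a Lipschitz marginal penalty. Like the theorems of [12], it does not cover the unsmoothed penalty $x_+$ or multi-period markets.

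## Appendix A. Proofs

### A.1. Proof of Proposition 4.3

Unique solvability follows from Proposition 4.2 with one component, $A=\upsilon I$ and

$$\chi=\xi+\int_0^T(h_u-S_u/\gamma)\,du+\int_0^T\sigma_u\,dW_u.$$

*Definition of $y$.* Apply the same proposition on $[t,T]$, with initial state $x\in\mathbb R$ and the augmented filtration of $(W_u-W_t)_{u\ge t}$. Call the solution $(X^{t,x},Y^{t,x})$. This filtration is trivial at time $t$, so $y(t,x):=Y^{t,x}_t$ is a number in $[0,P]$, with $y(T,x)=f(x)$. The construction can be made once on Wiener space, so $y$ is the same for all firms of the class. The increments of $W$ after time $u$ are independent of $\mathcal F_u$, so $(X^{t,x},Y^{t,x})$ also solves (4.3) on $[t,T]$ for the filtration $(\mathcal F_u)$.

*Identification.* Let $(\Delta X,\Delta Y)$ be the difference of any two solutions of (4.3) on $[t,T]$. Since $f$ is non-increasing and $L$-Lipschitz, $(\Delta Y_T)^2\le-L\,\Delta Y_T\,\Delta X_T$. Also, $\Delta Y$ is a martingale and $\Delta X_T=\Delta X_t+\upsilon\int_t^T\Delta Y_u\,du$. Therefore

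$$(\Delta Y_t)^2\le\mathbb E_t\big[(\Delta Y_T)^2\big]\le-L\,\mathbb E_t[\Delta Y_T\,\Delta X_T]=-L\,\Delta Y_t\,\Delta X_t-L\upsilon\,\mathbb E_t\!\int_t^T(\Delta Y_u)^2du ,$$

and so $|\Delta Y_t|\le L|\Delta X_t|$ a.s.

Comparing the solutions started from $(t,x)$ and $(t,x')$ shows that $y(t,\cdot)$ is $L$-Lipschitz. Comparing an arbitrary solution $(X,Y)$ with $(X^{t,x},Y^{t,x})$ gives $|Y_t-y(t,x)|\le L|X_t-x|$ a.s., simultaneously for all rational $x$. Letting $x\to X_t(\omega)$ yields $Y_t=y(t,X_t)$.

*Continuity in time.* For $t\le u$, the previous step gives $y(t,x)=\mathbb E[Y^{t,x}_u]=\mathbb E[y(u,X^{t,x}_u)]$. Hence $|y(t,x)-y(u,x)|\le L\,\mathbb E|X^{t,x}_u-x|$. This tends to $0$ uniformly as $u-t\to0$, because $Y^{t,x}$ is bounded by $P$ and $h$, $S$, $\sigma^2$ are integrable. ∎

### A.2. Proof of Proposition 5.1

The noise cancels in $X^j[S]-X^j[S']$, and $y^j$ is $L$-Lipschitz. Gronwall's lemma therefore gives, pathwise and for every $j$,

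$$\big|X^j_t[S]-X^j_t[S']\big|\le C\int_0^t|S_u-S'_u|\,du. \tag{A.1}$$

Together with (5.1), this proves (5.4).

Next put $\Delta S=S^\Gamma-S^{\Gamma'}$ and $\Delta\Gamma=\Gamma-\Gamma'$. The weights $1/(\Lambda\gamma^j)$ in (5.3) sum to one, so (A.1) gives

$$|\Delta S_t|\le\frac{|\Delta\Gamma_t|}\Lambda+C\int_0^t|\Delta S_u|\,du .$$

By Gronwall's lemma, the integral is at most $C\Lambda^{-1}\int_0^T|\Delta\Gamma_u|\,du$. Taking norms and using $\Lambda\ge N/(2\max_k\gamma^k)$ proves (5.5).

Finally, let $\Gamma^0=-\sum_{j\ne i}\bar\Gamma^j$. If firm $i$ trades at the rate $\Gamma^0$, the constant price $s$ clears the finite market, so $S^{\Gamma^0}=s$. Since $|\Gamma^\star|$ and $|\bar\Gamma^i|$ are at most $P/\gamma^i$, (5.5) gives

$$\|S^\star-s\|\le\frac CN\|\Gamma^\star-\Gamma^0\|\le\frac CN+C\,\Big\|\frac1N\sum_{j\le N}\bar\Gamma^j\Big\| .$$

For each $t$, the variables $\bar\Gamma^j_t$ are independent and bounded by $P/\min_k\gamma^k$, so their average has variance at most $C/N$. By (4.1), its mean is $\sum_k(N_k/N-\pi_k)\,\mathbb E[\bar\Gamma^{(k)}_t]$, which is at most $Cd_N$ in absolute value. This proves (5.6). ∎
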